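# The Total Value of Action Deception in Repeated Reachability Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a concurrent stochastic reachability game with $m$ states that is played for $K$ rounds. Player 1 (P1) tries to reach a goal and owns an arbitrary finite set of hidden actions. Player 2 (P2) has $n$ actions, and he learns the transition probabilities of a hidden action at a state immediately after it is used there. We ask *how many extra wins P1 can collect by choosing when to reveal her actions.* A P2 who plays optimally in the game he perceives can be made to concede $2^{\Omega(n)}$ extra wins. We prove three results about the best defense. First, if P2 is given an upper bound $L$ on the value of the game, he can hold P1 to $LK+\tilde O(m^2\sqrt n)$ expected wins. The excess is independent of the number of rounds, their length, and the number of hidden actions. Second, this excess is optimal up to logarithmic factors for $L=1/2$, $m\ge6$ and $n\ge512\ln m$. Finally, without a bound on the value, P2 can limit the excess over the value to $\tilde O(m^2\sqrt n)(1+\log K)$. In that setting, an excess of $\Omega(\log K/\log\log K)$ is unavoidable with two states when $n\ge512\ln\ln K$. We make no claim that the defenses are computationally efficient.

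## 1 Introduction

In a reachability game, P1 (she) tries to reach a goal and P2 (he) tries to stop her. Kulkarni and Fu [2020] introduced *action deception* in these games. P2 is unaware of some of P1's actions, and he revises his perception when he sees one of them. They showed that, in a turn-based game, P1 can time her revelations so as to win almost surely from a state that is otherwise losing. Shi, Han and Fu [2023] defined a quantitative *value of action deception* in concurrent stochastic games and gave a planning algorithm that bounds it from below.

Both works consider a single play against a prescribed model of P2. A hidden action, however, is a resource that is spent when it is used. Kulkarni and Fu [2021] therefore name repeated games, where a revelation affects all later plays, as an open direction. The basic question is the following: *if P1 may own any number of hidden actions and may spend them over any number of rounds, what are they worth in total against the best defense?*

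It is not evident that this worth is bounded. Revelations can steer P2 as well as surprise him. P1 can show one action to make a particular defense look best, defeat that defense with a second action, and start again.

Online learning provides guarantees that are independent of the opponent's action set. For episodic Markov games of horizon $H$, Tian et al. [2021] obtained regret of order $K^{2/3}$ against the value. Liu et al. [2026] improved this to order $H^{3/2}\sqrt K$, omitting logarithms and factors in the numbers of states and own actions. Their learners do not observe the opponent's actions, so they have less information than our P2, and their bounds grow polynomially with $K$ and $H$. Ahmadi et al. [2026] study repeated deception of count-based learners in normal-form games.

Under our information structure, the closest result is on chasing nested convex bodies. If a round has one step and $L$ is given, each revelation cuts the convex set of P2's acceptable mixed actions. The $\ell^1$ algorithm of Bubeck et al. [2020] then bounds the excess by $O(\sqrt n\log n)$. This argument does not extend to games on graphs. The quality of a mixed action depends on the unknown values of other states, the resulting feasible sets are not convex, and a cycle can amplify an arbitrarily small error.

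Our contributions are as follows.

**A Counter-Deceptive Strategy.** Given an upper bound $L$ on the value, P2 can limit P1's total excess over $LK$ to $\tilde O(m^2\sqrt n)$ (Theorem 1).

**A Matching Deceptive Strategy.** For $m\ge6$ and $n\ge512\ln m$, every P2 concedes $\tilde\Omega(m^2\sqrt n)$ extra wins in some game, even if he knows that its value is $1/2$ (Theorem 3). If also $n\ge m$, the two bounds differ by a factor $O(\log n)$.

**The Price of Not Knowing the Value.** Without $L$, an additional factor $O(\log K)$ suffices (Theorem 2). Some dependence on $K$ is needed, since no bound polynomial in $m$ and $n$ alone can hold (Theorem 4).

## 2 Preliminaries

We write $\mathsf{Dist}(X)$ for the set of distributions on a finite set $X$, $\|\cdot\|$ for the maximum norm, and $y^+=\max(y,0)$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log(2mn)$. We use two standard facts.

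- *Hoeffding's inequality.* For $k$ independent variables in $[0,1]$, the probability that some partial sum exceeds its mean by at least $k\epsilon$ is at most $e^{-2k\epsilon^2}$.
- *Helly's theorem.* A family of compact convex sets in $\mathbb R^{n-1}$ has a common point if every $n$ of its members do.

### 2.1 Games on Graph

**Definition 1 (Concurrent Game on Graph).** A game is a tuple $\mathcal G=\langle S,s_0,A_1,A_2,T\rangle$, where

- $S$ is a set of $m$ non-terminal states and $s_0\in S$ is the initial state;
- $A_1$ and $A_2$ are the finite action sets of P1 and P2, with $|A_2|=n$;
- $T:S\times A_1\times A_2\to\mathsf{Dist}(S\cup\{\top,\bot\})$ is the transition function, where $\top$ and $\bot$ are terminal states.

A *round* starts at $s_0$. At each step, the players choose their actions simultaneously. The round ends at a terminal state, and P1 wins it if that state is $\top$. The *value* $\mathsf{val}(\mathcal G)$ is the infimum, over P2's strategies in one round of the known game, of the supremum of P1's winning probability.

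Rounds are played in succession, and $W_K$ is the number of rounds among the first $K$ that P1 wins. If a round never ends, she wins neither that round nor any later one. We assume that she can *resign* at any state, which leads to $\bot$. This does not change the value, and it lets her abandon a round.

### 2.2 Hidden Actions and Information Asymmetry

When P1 uses $a$ at $s$, we say that she plays the *move* $p=(s,P)$, where $P(b)=T(s,a,b)$ for $b\in A_2$.

**Assumption 1.** P2 knows $S$, $s_0$, $A_2$, and a set of P1's moves that includes the resigning moves. He has no other knowledge of $A_1$. After each step, he observes P1's move and the next state. P1 knows the game and P2's strategy, and she observes the whole history.

A strategy of P2 maps his observed history to $\mathsf{Dist}(A_2)$, so he may react in the middle of a round. His *perception* $X$ is the set of moves he knows. His *perceptual game* $\mathcal G(X)$ restricts P1 to $X$, and its value is $\mathsf{val}(X)$.

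Our upper bounds hold for every initial perception. They also hold if P2 can infer additional moves, since he may ignore them. In our lower bounds, he initially knows only the resigning moves, and each action of P1 resigns at all states but one. Those bounds therefore hold even if using an action reveals its transitions at every state.

### 2.3 Problem Statement

We call $\mathbb E[W_K]-K\,\mathsf{val}(\mathcal G)$ the *gain* of P1. A fully informed P2 can keep it at most zero.

**Problem 1.** Under Assumption 1, determine the smallest bound on the gain that one strategy of P2 can guarantee in all games with $m$ states and $n$ actions for P2. Consider both the case where P2 is told the value and the case where he is not.

In the first case we allow, more generally, an upper bound $L\ge\mathsf{val}(\mathcal G)$, and we bound $\mathbb E[W_K]-LK$.

## 3 Certificates for an Evolving Perception

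We extend each $v\in\mathbb R^S$ by $v(\top)=1$ and $v(\bot)=0$. For a move $p=(s,P)$ and $y\in\mathsf{Dist}(A_2)$, define the *violation*
$$g_p(y,v)=\sum_{b}y(b)\sum_{s'}P(b)(s')\,v(s')-v(s).$$
For $z=(x,v)\in\mathsf{Dist}(A_2)^S\times[0,1]^S$, write $g_p(z)=g_p(x_s,v)$.

**Definition 2 (Certificate).** The pair $z$ is a *certificate* for $X$ if $g_p(z)\le0$ for all $p\in X$.

The following fact is classical; see Everett [1957].

**Proposition 1.** *The vector of values of $\mathcal G(X)$ from the states in $S$ is the least $v$ that occurs in a certificate for $X$.*

*Proof.* If P2 follows a certificate $(x,v)$, then $v$ at the current state is a nonnegative supermartingale. Hence $v$ dominates the values. Conversely, the finite-horizon values increase to a vector $v$ that is at most the vector of values. By continuity, $\min_y\max_p g_p(y,v)=0$ at each state, where $p$ ranges over the moves of $X$ at that state. The minimizers complete $v$ to a certificate. ∎

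All our defenses have one form. P2 holds a certificate $(x,v)$ for his current perception and plays $x_s$ at $s$. He may replace it freely between rounds. Within a round, he replaces it only when a new move $p=(s,P)$ appears, and the replacement $(x',v')$ is determined by $p$ and the earlier history. The *cost* of this revelation is
$$\big(g_p(x_s,v')+v'(s)-v(s)\big)^+\;\le\;\min\big\{1,\;g_p(x_s,v)^++\|v'-v\|\big\}.\tag{1}$$

**Lemma 1.** *For such a strategy, let $v^k$ be the vector held at the start of round $k$, and let $c_k$ be the total cost in that round. Then*
$$\mathbb E[W_K]\le\mathbb E\sum_k\big(v^k(s_0)+c_k\big),$$
*where the sum is over the rounds $k\le K$ that start.*

*Proof.* Within round $k$, evaluate the held vector at the current state and subtract the cost incurred so far. Freeze this process when the round ends. Conditional on P1's move, its expected increment is at most zero. This follows from Definition 2 for a known move and from the definition of cost for a new move.

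The held vector is nonnegative and equals $1$ at $\top$. Thus, given the earlier rounds, the probability of winning within $i$ steps is at most $v^k(s_0)$ plus the expectation of $c_k$. Let $i\to\infty$ and sum over $k$. ∎

We call P2 *subjectively rational* if his vector $v$ is always the vector of values of $\mathcal G(X)$. This covers the perceptually permissive P2 of Kulkarni and Fu [2020]. Call a game *turn-based* if, at each state, either no transition depends on P2's action, or P1 has a single non-resigning move and P2 knows it initially.

**Proposition 2.** *In a turn-based game, the gain against a subjectively rational P2 is at most $m$.*

*Proof.* A new move at $s$ does not depend on P2's action, so $g_p(x_s,v')\le0$. Its cost is therefore at most $v'(s)-v(s)$. Each of the $m$ perceived values is nondecreasing and lies in $[0,1]$, so the total cost is at most $m$. Since $v(s_0)\le\mathsf{val}(\mathcal G)$, Lemma 1 gives the claim. ∎

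With simultaneous moves, subjective rationality can cost exponentially many wins (Section 6). P2 should instead hedge among all certificates. The next example shows why he cannot simply average them.

**Example 1.** Let $S=\{s_0,s_1,s_2\}$ and $A_2=\{b_1,b_2\}$. The only known non-resigning move is at $s_0$, and it sends $b_i$ to $s_i$. One certificate, $z^1$, plays $b_1$ at $s_0$ and has $v=(0,0,1)$. Another, $z^2$, plays $b_2$ and has $v=(0,1,0)$. Their average has violation $1/2$ at $s_0$.

## 4 Counter-Deceptive Strategy

Fix $L\ge0$. Let $X_t$ be the perception after $t$ revelations. Let $C_t$ be the set of certificates for $X_t$ with $v(s_0)\le L$. These sets are compact and decreasing. By Proposition 1, $C_t$ is nonempty exactly when $\mathsf{val}(X_t)\le L$, and we consider only such $t$.

P2 will choose a distribution $\mu_t$ on $C_t$ of large entropy and merge it into a single certificate. We then charge both terms of (1) to the loss of entropy. Throughout, let
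$$Q=S\cup\{\bot\},\qquad q=m+1,\qquad \alpha=\frac1{8qn},\qquad \Lambda=\lceil8\ln(32/\alpha)\rceil.$$

### 4.1 Hedging among Certificates

For each scale $j\ge0$, put $k_j=4^j\Lambda$ and $\delta_j=4^{-j-1}/q$. The *sketch* of $z=(x,v)$ at scale $j$ is a random pair $(\tilde x,\tilde v)$ with independent components:

- $\tilde x_s$ is the empirical distribution of $k_j$ independent draws from $x_s$;
- $\tilde v(s)$ is the unbiased random rounding of $v(s)$ to an adjacent multiple of $\delta_j$.

When $z$ is drawn from a probability measure $\mu$, let $Y_j^\mu$ be the law of $(\tilde x,\tilde v)$ and $V_j^\mu$ the law of $\tilde v$. With $H$ denoting Shannon entropy, define
$$\Psi(\mu)=\sum_{j\ge0}2^{-j}\Big[H(Y_j^\mu)+(j+4)^4H(V_j^\mu)\Big].$$

For distributions on a finite set, let $d(\rho,\rho')=\sum_y\big(\sqrt{\rho(y)}-\sqrt{\rho'(y)}\big)^2$. For every event $E$,
$$\big(\sqrt{\rho(E)}-\sqrt{\rho'(E)}\big)^2\le d(\rho,\rho')\le\mathrm{KL}(\rho\,\|\,\rho').\tag{2}$$
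The first inequality is the triangle inequality in $\ell^2$. The second follows from $-\ln y\ge2(1-\sqrt y)$.

Part (ii) of the next lemma is a form of the Pythagorean inequality of Csiszár [1975].

**Lemma 2.** *(i) There is $R=O\big(m\sqrt{n\log(2mn)}+m\log(2m)\big)$ such that $0\le\Psi\le R$.*

*(ii) $\Psi$ has a maximizer $\mu_t$ among the probability measures on $C_t$. Every such measure $\mu$ satisfies*
$$\Psi(\mu_t)-\Psi(\mu)\ge\sum_{j\ge0}2^{-j}\Big[d(Y_j^\mu,Y_j^{\mu_t})+(j+4)^4d(V_j^\mu,V_j^{\mu_t})\Big].\tag{3}$$

*Proof.* (i) The vector $\tilde v$ takes at most $(1+1/\delta_j)^m$ values. It therefore contributes $O(m\log(2m))$ to $\Psi$ in total. The vector $\tilde x$ takes at most $\binom{n+k_j}{n}^m$ values. Put $y_j=k_j/n$ and $f(y)=y\ln(1+1/y)+\ln(1+y)$. The entropy bound on binomial coefficients gives $\ln\binom{n+k_j}{n}\le nf(y_j)$. Hence
$$\sum_j2^{-j}\ln\binom{n+k_j}{n}\le\sqrt{n\Lambda}\sum_j\frac{f(y_j)}{\sqrt{y_j}}.$$
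The last sum is $O(1)$, because $f(y)/\sqrt y=O(\min(y,1/y)^{1/4})$ and $y_{j+1}=4y_j$.

(ii) The law of a sketch is continuous in $z$, and the series defining $\Psi$ converges uniformly. Thus $\Psi$ is weakly continuous on a weakly compact set of measures, and it has a maximizer.

For a mixture $\bar\rho=(1-\epsilon)\rho+\epsilon\rho'$, we have
$$H(\bar\rho)-(1-\epsilon)H(\rho)-\epsilon H(\rho')=(1-\epsilon)\mathrm{KL}(\rho\|\bar\rho)+\epsilon\,\mathrm{KL}(\rho'\|\bar\rho)\ge\epsilon\,d(\rho',\bar\rho).$$
Apply this to every term of $\Psi((1-\epsilon)\mu_t+\epsilon\mu)$, which is at most $\Psi(\mu_t)$. Divide by $\epsilon$ and let $\epsilon\to0$. Since $d$ is continuous and bounded, we obtain (3). ∎

### 4.2 Merging Certificates

For $u\in\mathbb R^Q$, a nonempty $U\subseteq Q$ and $h\ge0$, let
$$\mathsf{Tight}(u,U,h)=\Big\{v:\ \min_{s\in U}(v-u)(s)\le\min_{s\in Q}(v-u)(s)+h\Big\}.$$
We say that $(x,v)$ belongs to this set if $v$ does.

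**Definition 3 (Balanced Vector).** A vector $u$ with $u(\bot)=0$ is *$\lambda$-balanced* for $\mu$ if $\mu(\mathsf{Tight}(u,U,0))\ge\lambda^2|U|/q$ for every nonempty $U\subseteq Q$.

This is a one-sided relative of the balanced points that Chen, Li and Yannakakis [2024] use to find fixed points of contractions. Liu et al. [2026] also combine candidate policies with different weights at each state. Here we need an exact certificate, and we need it to move little over an unlimited number of revelations.

The next lemma repairs an approximately balanced vector. Its convex program is of the type used in semi-discrete optimal transport [Aurenhammer et al., 1998].

**Lemma 3.** *Let $u(\bot)=0$ and $h>0$. Suppose that $\mu(\mathsf{Tight}(u,U,h))>\lambda^2|U|/q$ for every nonempty $U\subseteq Q$. Then there is a $\lambda$-balanced $u'$ with $\|u'-u\|\le qh$.*

*Proof.* Let $w$ minimize
$$F(w)=\int\max_{s\in Q}(w-v)(s)\,d\mu-\frac{\lambda^2}{q}\sum_{s\in Q}w(s)$$
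over the box $0\le w-u\le2qh$.

Suppose a coordinate of $w-u$ exceeds $qh$. Sort the $q$ coordinates together with $0$. Two consecutive numbers then differ by more than $h$. Let $U$ be the set of coordinates above this gap. For $v\in\mathsf{Tight}(u,U,h)$, every maximizer of $w-v$ lies in $U$. Lowering $w$ on $U$ is feasible, and the derivative of $F$ in that direction is at most
$$-\mu(\mathsf{Tight}(u,U,h))+\lambda^2|U|/q<0.$$
This contradicts minimality. Hence $0\le w-u\le qh$.

Raising $w$ on any $U$ is therefore feasible. The derivative in that direction is $\mu(\mathsf{Tight}(w,U,0))-\lambda^2|U|/q$, and it must be nonnegative. Adding a constant to $w$ does not change these sets, so $u'=w-w(\bot)$ is as required. ∎

Taking $u=0$ and $h=1$ shows that $\lambda$-balanced vectors exist for every $0<\lambda<1$.

Next, we choose the mixed actions. For any conceivable move $p$, known or not, define
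$$\varphi_p(h)=\mu\{z:g_p(z)>h\},\qquad h_p=\min\{h\ge0:\varphi_p(h)\le\alpha\},\qquad \tau_\mu(p)=\int_0^{h_p}\varphi_p(h)\,dh.$$
The minimum exists and is at most $1$, since $\varphi_p$ is right-continuous and $\varphi_p(1)=0$.

**Lemma 4.** *Let $\mu$ be a probability measure on $C_t$, and let $u$ be $\frac12$-balanced for $\mu$. There is an $x$ such that $(x,u)\in C_t$ and $g_p(x_s,u)\le8q\,\tau_\mu(p)$ for every conceivable move $p=(s,P)$.*

*Proof.* Some certificate in $C_t$ belongs to $\mathsf{Tight}(u,\{\bot\},0)$. Its vector dominates $u$, so $u\le1$ and $u(s_0)\le L$.

Fix $s\in S$. Each certificate $(x',v)$ in $\mathsf{Tight}(u,\{s\},0)$ satisfies $(v-u)(s)\le(v-u)(\bot)=0$. Such a certificate exists, so $u(s)\ge0$. Since also $(v-u)(\top)=0$, we have $u(s')-u(s)\le v(s')-v(s)$ for every $s'\in S\cup\{\top,\bot\}$. Therefore
$$g_p(x'_s,u)\le g_p(x'_s,v)\quad\text{for every move $p$ at $s$.}\tag{4}$$

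We now argue as in the proof of the centerpoint theorem. Take any $n$ moves $p_1,\dots,p_n$ at $s$. The set $\mathsf{Tight}(u,\{s\},0)$ has mass at least $1/(4q)$. Delete from it every $z$ with $g_{p_i}(z)>h_{p_i}$ for some $i$. The remaining mass is at least $1/(4q)-n\alpha=1/(8q)$. Let $y$ be the conditional mean of $x'_s$ on the remainder. By (4),
$$g_{p_i}(y,u)\le8q\int\min\{g_{p_i}(z)^+,h_{p_i}\}\,d\mu=8q\,\tau_\mu(p_i).$$
Helly's theorem gives one $x_s$ that satisfies this inequality for all moves at $s$. Finally, $\tau_\mu(p)=0$ for $p\in X_t$, so $(x,u)$ is a certificate for $X_t$. ∎

**Example 2 (Example 1 contd.).** Let $L=0$ and let $\mu$ be uniform on $z^1,z^2$. The vector $u=(0,0,0)$ is $\frac12$-balanced. Both certificates are tight at $s_0$ and at $\bot$, while only $z^i$ is tight at $s_i$. Following $z^i$ at $s_i$ and mixing the two at $s_0$ gives a certificate with vector $u$.

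### 4.3 The Algorithm

Algorithm 1 treats the loss of entropy as a clock. The *level* of a revelation is the coarsest dyadic scale at which the clock ticks. P2 repairs a vector inherited from a coarser level, giving up a little balance at each level. Put
$$\lambda_j=\frac12+\frac1{j+3}.$$

> **Algorithm 1: P2's certificate after $t$ revelations, for threshold $L$**
>
> 1. Let $\mu_t$ maximize $\Psi$ on $C_t$. Set $\psi_t=q\big(\Psi(\mu_0)-\Psi(\mu_t)\big)+1-2^{-t}$.
> 2. Set $\ell(0)=0$. For $t\ge1$, let $\ell(t)$ be the least $j\ge0$ with $\lfloor2^j\psi_t\rfloor\ne\lfloor2^j\psi_{t-1}\rfloor$.
> 3. If $\ell(t)=0$, let $u_t$ be any $\lambda_0$-balanced vector for $\mu_t$.
> 4. If $\ell(t)=j\ge1$, let the *parent* $t^-$ be the earliest time with $\lfloor2^{j-1}\psi_{t^-}\rfloor=\lfloor2^{j-1}\psi_t\rfloor$. Let $u_t$ be $\lambda_j$-balanced for $\mu_t$, with $\|u_t-u_{t^-}\|\le4^{1-j}$.
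> 5. Return the certificate $z_t=(x^t,u_t)$ that Lemma 4 gives for $\mu_t$ and $u_t$.

The clock starts at $0$, increases strictly, and stays below $qR+1$. In particular, every level is finite. The next two lemmas bound the two terms in (1).

**Lemma 5.** *Step 4 can always be carried out, and $\sum_{t\ge1}\|u_t-u_{t-1}\|\le20(qR+1)$.*

*Proof.* Let $\ell(t)=j\ge1$. Then $t^-<t$, and the minimality of $t^-$ gives $\ell(t^-)\le j-1$. By induction, $u=u_{t^-}$ is $\lambda_{j-1}$-balanced for $\mu_{t^-}$. Since $\psi_t-\psi_{t^-}<2^{1-j}$, inequality (3) gives
$$d\big(V_{j-1}^{\mu_t},V_{j-1}^{\mu_{t^-}}\big)<\frac1{q(j+3)^4}.$$

Write $\delta=\delta_{j-1}$ and consider the event $\tilde v\in\mathsf{Tight}(u,U,2\delta)$. Rounding moves each coordinate by at most $\delta$. The event thus holds whenever $v\in\mathsf{Tight}(u,U,0)$, and it implies $v\in\mathsf{Tight}(u,U,4\delta)$. By (2),
$$\sqrt{\mu_t(\mathsf{Tight}(u,U,4\delta))}>\lambda_{j-1}\sqrt{\frac{|U|}{q}}-\frac1{\sqrt q\,(j+3)^2}\ge\lambda_j\sqrt{\frac{|U|}{q}}.$$
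Lemma 3 now supplies $u_t$ within distance $4q\delta=4^{1-j}$ of $u$.

Every time in $(t^-,t)$ has level at least $j$, and its parent is no earlier than $t^-$. The chain of parents from $t-1$ therefore reaches $t^-$, and the levels along it decrease strictly. Hence
$$\|u_t-u_{t-1}\|\le4^{1-j}+\sum_{i\ge j}4^{1-i}\le10\cdot4^{-j}.$$
The final bound also holds at level $0$, since all the vectors lie in $[0,1]^Q$. Each revelation of level $j$ increases $\lfloor2^j\psi\rfloor$, so there are at most $2^j(qR+1)$ of them. Summing over $j$ proves the claim. ∎

**Lemma 6.** *If $p$ is the move revealed between times $t$ and $t+1$, then $g_p(z_t)\le32q\big(\Psi(\mu_t)-\Psi(\mu_{t+1})\big)$.*

*Proof.* Define $\varphi_p$ and $h_p$ using $\mu_t$. Consider a scale $j\ge1$ with $h=2^{-j}<h_p$, and put $\phi_j=\varphi_p(h)>\alpha$.

Fix $z$. By Hoeffding's inequality, replacing $x_s$ with $\tilde x_s$ changes $g_p$ by less than $h/4$, except with probability at most $2e^{-\Lambda/8}\le\alpha/16$. Replacing $v$ with $\tilde v$ then changes it by at most $2\delta_j\le h/4$.

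Let $E$ be the event that the sketch has violation greater than $h/2$. Under $\mu_t$, its probability is at least $(1-\alpha/16)\phi_j\ge9\phi_j/16$. Every $z\in C_{t+1}$ has $g_p(z)\le0$, so under $\mu_{t+1}$ its probability is at most $\alpha/16\le\phi_j/16$. By (2), $d(Y_j^{\mu_{t+1}},Y_j^{\mu_t})\ge\phi_j/4$.

Since $\varphi_p$ is nonincreasing, (3) gives
$$\tau_{\mu_t}(p)\le\sum_{j\ge1:\ 2^{-j}<h_p}2^{-j}\phi_j\le4\big(\Psi(\mu_t)-\Psi(\mu_{t+1})\big).$$
Lemma 4 completes the proof. ∎

We now obtain the main result. Define
$$\Gamma=52qR+20=O\Big(m^2\sqrt{n\log(2mn)}+m^2\log(2m)\Big).$$

**Theorem 1.** *Under Assumption 1, let P2 follow Algorithm 1 with threshold $L$. In every game with $\mathsf{val}(\mathcal G)\le L$, for every strategy of P1 and every $K$,*
$$\mathbb E[W_K]\le LK+\Gamma.$$

*Proof.* All the sets $C_t$ are nonempty. By (1) and Lemmas 5 and 6, the total cost of any sequence of revelations is at most $32qR+20(qR+1)=\Gamma$. Also $u_t(s_0)\le L$ at all times. Apply Lemma 1. ∎

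If P2 is not given $L$, he can guess it and restart when the guess is refuted. A refutation shows that the true value exceeds his earlier guesses, and the resulting savings in past rounds pay for the restart.

**Theorem 2.** *Under Assumption 1, P2 has a strategy that uses neither the value nor $K$ and limits the gain to $3(\Gamma+1)(1+\log_2K)$, in every game and for every $K$.*

*Proof.* Let block $i\ge0$ consist of rounds $2^i,\dots,2^{i+1}-1$, and put $\epsilon_i=2^{1-i}(\Gamma+1)$. At the start of block $i$, P2 begins a run of Algorithm 1 from his current perception $X$, with $L=\mathsf{val}(X)+\epsilon_i$.

If a revelation raises the perceived value above $L$, he finishes the round with $v\equiv1$ on $S$. This vector gives a certificate for all moves. The switch costs at most $1$, and further revelations in that round cost nothing. In the next round he starts a new run by the same rule. Each run thus costs at most $\Gamma+1$.

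Fix a play. Let $I\le\log_2K$ be the last block that starts within the first $K$ rounds. Let $a_i$ be the perceived value at the start of block $i$, and put $a_{I+1}=a=\mathsf{val}(\mathcal G)$. Block $0$ has one run, and block $i$ has at most $1+(a_{i+1}-a_i)/\epsilon_i$ runs. The total cost is therefore at most
$$(\Gamma+1)(I+1)+\sum_{i=1}^I2^{i-1}(a-a_i).$$

Each round $k$ of block $i$ has $v^k(s_0)\le a_{i+1}+\epsilon_i$. The blocks before $I$ are complete, so
$$\sum_k\big(v^k(s_0)-a\big)\le2(\Gamma+1)(I+1)-\sum_{i=1}^I2^{i-1}(a-a_i).$$
Add the two bounds and apply Lemma 1. ∎

## 5 Deceptive Strategies against Every Defense

Both lower bounds use many nearly disjoint sets of P2's actions.

**Lemma 7.** *Let $n\ge16$, let $r$ be the power of two with $n/16<r\le n/8$, and let $N\le e^{n/512}$. There are sets $B_1,\dots,B_N\subseteq A_2$ of size $r$ whose pairwise intersections have size at most $r/4$.*

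*Proof.* Identify $8r$ actions with $\{1,\dots,r\}\times\{1,\dots,8\}$, and use graphs of functions. A uniformly random function agrees with a given one in more than $r/4$ places with probability at most $e^{-r/32}<1/N$. The sets can therefore be chosen greedily. ∎

Put $\eta=1/(4(N+1))$ and $\theta_j=1/4+j\eta$, so that $\theta_j\le1/2$ for $j\le N+1$. We describe a move that ends the round by its *payoff*, the probability of $\top$ as a function of P2's action.

- *Lure $j$* has payoff $\theta_j$ on $B_j$ and $\theta_{j+1}$ elsewhere.
- *Strike $j$* has payoff $1$ on $B_j$ and $0$ elsewhere.

The uniform distribution on $B_j$ holds lures $1,\dots,j$ and strikes $1,\dots,j-1$ to at most $\theta_j$.

In the first construction, P2 must repeatedly search $\Theta(m)$ states for one that he can defend, and every state he tries costs him about $\sqrt n$ wins. The moves at a single state adapt the Hadamard construction of Bubeck et al. [2020].

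**Theorem 3.** *There is an absolute constant $c>0$ such that the following holds for $m\ge6$ and $n\ge512\ln m$. For every strategy of P2, there are a game of value exactly $1/2$, a strategy of P1 and a number $K$ with gain at least*
$$\frac{c\,m^2}{\lceil\log_nm\rceil}\sqrt{\frac{n}{\ln n}}.$$

*Proof.* Put $M=\lfloor m/3\rfloor$, $D=\lceil\log_nM\rceil$ and $J=\lfloor M/(2D)\rfloor\ge1$. Apply Lemma 7 with $N=J+1$. We construct a random game and bound its average gain.

*Probes.* Let $\Delta=\sqrt{2r\ln(8r)}$ and $\gamma=1/(\Delta+1)$. Let $\chi_1,\dots,\chi_{r-1}\in\{\pm1\}^{B_k}$ be the nonconstant rows of a Sylvester–Hadamard matrix. They are orthogonal to each other and to the constant vector.

A *list of index $k$* is generated as follows. Draw independent uniform signs $\xi_l$, and put $Z_l=\sum_{i\le l}\xi_i\chi_i$. Let $\nu$ be the first $l$ with $\|Z_l\|>\Delta$, or $r-1$ if there is none. For $l=1,\dots,\nu$, the $l$-th *probe* of the list has payoff
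$$\theta_k\Big(1+\frac{\xi_l\chi_l(b)+\gamma}{2}\Big)\in[0,2\theta_k]$$
for $b\in B_k$, and payoff $0$ elsewhere. Call the list *full* if $\nu=r-1$. It fails to be full with probability at most $2re^{-\Delta^2/(2r)}=1/4$.

Since $\|Z_\nu\|\le\Delta+1$, the vector $y^*=(1-\gamma Z_\nu)/r$ is a distribution on $B_k$ with entries at most $2/r$. Orthogonality gives $\langle y^*,\xi_l\chi_l\rangle=-\gamma$, so each probe of the list has payoff exactly $\theta_k$ against $y^*$. For $j<k$ we have $y^*(B_j)\le1/2$. Thus $y^*$ also holds all probes of smaller index, and lures $1,\dots,k$, to at most $\theta_k$.

*The game.* Let $I_1$ be a set of $M$ states, called *sites*. For $k=1,\dots,J$, draw $i_k$ uniformly from $I_k$ and set $I_{k+1}=I_k\setminus\{i_k\}$. For $k\le J+1$, each site in $I_k$ has lure $k$. For $k\le J$, each site in $I_k$ also has its own independent list of index $k$.

P2 selects a site by descending a tree. Tree $1$ has the sites as leaves, depth at most $D$, fewer than $M$ internal nodes, and at most $n$ children per node. At an internal node, P1 has one non-resigning move. Under it, P2's action selects a child, and surplus actions lead to $\top$.

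For $k<J$, tree $k+1$ is obtained by path copying [Sarnak and Tarjan, 1986]. We copy the internal nodes on the path to $i_k$ into states reserved in advance, replace the leaf $i_k$ by $\top$ in the copy, and share all other nodes with tree $k$. The sites of tree $k$ are then exactly $I_k$.

At $s_0$, P1 has a *coin move* with payoff $1/2$, and a *challenge* for each $k\le J$. Challenge $k$ leads to the root of tree $k$ with probability $1/2$, to $\top$ with probability $(1-\theta_k)/2$, and otherwise to $\bot$. The construction uses at most $2M+DJ\le m$ states. We add unreachable states to make $m$.

After challenge $k$, an informed P2 goes to $i_k$. That site has no move of index greater than $k$, so he holds P1 to $\theta_k$ there. Together with the coin move, this shows that every realization has value $1/2$.

*The strategy of P1.* She plays phases $k=1,\dots,J$, using challenge $k$ in every round of phase $k$. A site is *exhausted* in this phase once all its probes of index $k$ have been played. At a site where P2 is about to use the mixed action $y$, she plays

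1. lure $k+1$, if the site is exhausted;
2. otherwise lure $k$, if $y(B_k)<1-\gamma/4$;
3. otherwise the next probe of the site's list of index $k$.

The phase ends when $i_k$ is exhausted, so lure $k+1$ is available whenever she needs it. After phase $J$, she uses the coin move.

*The gain.* Each entry into tree $k$ contributes its expected payoff minus $\theta_k$ to the gain. The contribution is at least $1/2$ if P2 leaves the tree to $\top$, at least $\eta$ in case 1, and at least $\eta\gamma/4$ in case 2. In case 3, the sign of the probe is independent of the history and of the decision to play it. Its expected contribution is therefore at least
$$\theta_k\big[(1+\gamma/2)(1-\gamma/4)-1\big]\ge\gamma/32.$$

If some phase is endless with positive probability, the expected number of entries is infinite. The average gain then tends to infinity with $K$, and we are done.

Suppose instead that all phases end almost surely. The play up to the $l$-th exhaustion of phase $k$ has the same likelihood for every value of $i_k\in I_k$ outside the first $l-1$ exhausted sites. Given that there is an $l$-th exhausted site, it is thus $i_k$ with probability $1/(|I_k|-l+1)$. The number of exhausted sites is therefore uniform on $\{1,\dots,|I_k|\}$.

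In expectation, at most $|I_k|/4$ lists of index $k$ are not full. Hence at least $|I_k|/4\ge M/8$ full lists are played in expectation during phase $k$. As $K\to\infty$, the average gain has limit at least
$$J\cdot\frac M8\cdot(r-1)\cdot\frac{\gamma}{32}=\Omega\Big(\frac{m^2}{D}\sqrt{\frac n{\ln n}}\Big).$$
Some finite $K$ and some realization of the game achieve half of this amount. ∎

The second construction exploits P2's ignorance of the value. If he ignores a lure, it may be the last one, and he loses by not following it. If he follows it, he may be struck.

**Theorem 4.** *Let $N\ge2$, $n\ge512\ln N$ and $K\ge8(32N^3)^N$. For every strategy of a P2 who is not told the value, there are a two-state game and a strategy of P1 with gain at least $N/8-2$ in $K$ rounds.*

*Proof.* Put $\rho=\eta/(4N^2)$, $\kappa_j=\rho^j/8$ for $j\ge0$, and $\beta_j=\theta_j+\eta/4$. The states are $s_0$ and $s_1$. Fix an action $b_1\in A_2$.

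*Gate $j$* is the following move at $s_0$. Against $b_1$, it leads to $s_1$ with probability $1/2$ and to $\top$ with probability $(1-\beta_j)/2-\kappa_j$. Against any other action, it leads to $\top$ with probability $1/2-\kappa_j$. The remaining probability goes to $\bot$. If P2 plays $b_1$ with probability $w$ and the payoff at $s_1$ is $\theta$, then P1 wins with probability
$$\tfrac12-\kappa_j+\tfrac w2(\theta-\beta_j).\tag{5}$$

For $j\le N$, let $\mathcal G_j$ have gates $1,\dots,j$ at $s_0$, and lures $1,\dots,j$ and strikes $1,\dots,j-1$ at $s_1$. Suppose P2 uses $w=4\kappa_{j-1}$ and plays uniformly on $B_j$ at $s_1$. By (5), earlier gates give at most $1/2-\kappa_{j-1}/2$, and gate $j$ gives at most $1/2-\eta\kappa_{j-1}/2$. Thus
$$\mathsf{val}(\mathcal G_j)\le\tfrac12-\tfrac12\eta\kappa_{j-1}.\tag{6}$$
Rounds have at most two steps, so P1 has an optimal strategy in each $\mathcal G_j$.

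Define a strategy $\pi$ in $\mathcal G_N$ with stages $j=1,\dots,N-1$. Stage $j$ has $K_j=1/(N\kappa_j)$ rounds and uses gate $j$. These lengths are integers whose sum is at most $K$. Call a visit to $s_1$ in stage $j$ *exposed* if P2's mixed action gives $B_j$ probability at least $3/4$. P1 plays lure $j$ before the first exposed visit of the stage, strike $j$ at that visit, and lure $j+1$ afterwards. After the last stage, she plays optimally.

Every visit in stage $j$ has payoff at least $\beta_j$, and the strike has payoff at least $\beta_j+1/4$. Let $e_j$ be the probability that stage $j$ has an exposed visit. By (5), the expected number of wins in the stage is at least $K_j/2-1/N+e_j/4$. If every $e_j\ge1/2$, the gain in $\mathcal G_N$ is at least $(N-1)/8-1$.

Otherwise, fix $j$ with $e_j<1/2$ and consider $\mathcal G_j$. P1 follows $\pi$ until the first exposed visit of stage $j$, where she plays lure $j$ instead of striking. She switches to optimal play after that round, or at the end of stage $j$ if there is no exposed visit. All these moves belong to $\mathcal G_j$, and P2's observations have the same law as under $\pi$ until she deviates.

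The earlier stages contribute at least $-1$ to the gain. The exposed visit falls short of $\beta_j$ by at most $1$. Apart from that shortfall, (5) and (6) show that each round of stage $j$ begun before the switch contributes at least
$$\eta\kappa_{j-1}/2-\kappa_j\ge\eta\kappa_{j-1}/4=N/K_j.$$
The expected number of these rounds is at least $K_j/2$. The gain in $\mathcal G_j$ is therefore at least $N/2-2$. ∎

**Corollary 4.1.** *If P2 is not told the value, the worst-case gain is $\Omega(\log K/\log\log K)$ for large $K$ and $n\ge512\ln\ln K$. No bound independent of $K$ is polynomial in $m$ and $n$.*

*Proof.* For the first claim, take $N=\lfloor\ln K/(4\ln\ln K)\rfloor$. For the second, take $N=\lfloor e^{n/512}\rfloor$ and $K$ large enough. ∎

## 6 An Illustrative Example

A guard (P2) chooses one of $n$ patrol routes each night, and an intruder (P1) chooses a method of entry. The game has one state. Let $n\ge512$ and $N=\lfloor e^{n/512}\rfloor$. The intruder's methods are lures $1,\dots,N$ and strikes $1,\dots,N-1$, all initially hidden. The value is $\theta_N\le1/2$.

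Suppose the guard is subjectively rational. The intruder plays lure $1$, strike $1$, lure $2$, strike $2$, and so on. After lure $j$, the perceived value is $\theta_j$. Every mixed action that attains it is supported on $B_j$, because lure $j$ pays more elsewhere. Strike $j$ therefore succeeds with probability one.

Each pair of nights gives the intruder at least $5/4$ expected wins. After $K=2(N-1)$ nights,
$$\mathbb E[W_K]\ge\frac K2+\frac{N-1}{4},$$
however the guard breaks ties. The excess is exponential in $n$. This resembles the exponential lower bound for Kelley's cutting-plane method [Nesterov, 2004].

If the guard follows Algorithm 1 with $L=1/2$, Theorem 1 gives $\mathbb E[W_K]\le K/2+O(\sqrt{n\log n})$ for every $K$ and every strategy of the intruder.

## 7 Conclusion

We studied the total worth of hidden actions in repeated concurrent reachability games in which a move becomes known as soon as it is used. If P2 knows the value, this worth is $\tilde O(m^2\sqrt n)$, regardless of the number of hidden actions and rounds. The bound is tight up to logarithmic factors when $m\ge6$ and $n\ge512\ln m$. If he does not know the value, an additional logarithmic factor in the number of rounds suffices. Subjective rationality is adequate in turn-based games, but it can be exponentially worse than the best defense when moves are simultaneous.

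Two questions remain open. Algorithm 1 optimizes over measures on a nonconvex set, and we do not know an efficient strategy with the same guarantee. For an unknown value, we have not determined the joint dependence of the gain on $m$, $n$ and $K$.

## References

- S. Ahmadi, A. Blum, D. Chakarov and M. Dutz. On the power of deception in repeated games. arXiv:2607.23049, 2026.
- F. Aurenhammer, F. Hoffmann and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.
- S. Bubeck, B. Klartag, Y. T. Lee, Y. Li and M. Sellke. Chasing nested convex bodies nearly optimally. In *SODA*, 2020.
- X. Chen, Y. Li and M. Yannakakis. Computing a fixed point of contraction maps in polynomial queries. In *STOC*, 2024.
- I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.
- H. Everett. Recursive games. In *Contributions to the Theory of Games III*, 1957.
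- A. N. Kulkarni and J. Fu. Synthesis of deceptive strategies in reachability games with action misperception. In *IJCAI*, 2020.
- A. N. Kulkarni and J. Fu. Synthesis of deceptive strategies in reachability games with action misperception (technical report). arXiv:2104.11676, 2021.
- J. Liu, H. Luo, L. J. Ratliff and Z. Zhang. Near-optimal $\sqrt K$-regret for online learning in uninformed Markov games. arXiv:2611.01649, 2026.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- N. Sarnak and R. E. Tarjan. Planar point location using persistent search trees. *Communications of the ACM*, 29, 1986.
- C. Shi, S. Han and J. Fu. Quantitative planning with action deception in concurrent stochastic games. In *AAMAS*, 2023.
- Y. Tian, Y. Wang, T. Yu and S. Sra. Online learning in unknown Markov games. In *ICML*, 2021.
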